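# The chosen few: how many variables can the Lasso select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso is routinely used to decide which of $p$ variables enter a linear model observed through $n<p$ samples. Its selection threshold is known for Gaussian designs, and sufficient conditions are available for incoherent ones, but the best performance over all designs has remained undetermined. In this paper, we show that no design with normalized columns allows consistent selection of more than $(1+o(1))\,n/(2(1-n/p)\log n)$ variables. The result covers the classical range of signal strengths, allows an oracle choice of the penalty, and assumes nothing about coherence, eigenvalues or randomness. A random tight frame attains the bound when $p=n^{1+o(1)}$, which determines the optimal threshold, including its constant. We also extend the bound to stronger signals.

## I. Introduction

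Selecting a few relevant variables among many is a basic task in statistics, machine learning and signal processing, and the Lasso [1] is the standard tool for it. Its success is governed by the *irrepresentability condition* [2], [3], which involves the design matrix together with the support and signs of the signal.

For independent Gaussian designs, Wainwright [4] showed that selecting $k$ variables takes $n\approx 2k\log(p-k)$ samples; see also [5]. Fletcher, Rangan and Goyal [6] stressed that this requirement persists as the noise vanishes. Su, Bogdan and Candès [7] quantified the false discoveries that occur when $k$ is proportional to $n$. The logarithm is not imposed by information theory: when $p=O(n)$ and the coefficients exceed the noise level by a large multiple of $\sqrt{\log p}$, exhaustive search selects a number of variables proportional to $n$ [8].

**Optimal designs.** Is the logarithm due to the Lasso, or to the Gaussian design? The question matters whenever the design can be chosen, as in compressed sensing or screening experiments. Stallrich et al. [9] recently proposed the sign recovery probability of the Lasso as a design criterion. For unknown signs they identify orthogonality as the ideal structure, but this is unattainable when $p>n$.

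Gaussian calculations are not a safe guide here. For basis pursuit, the polytopes of Barvinok, Lee and Novik [10] give designs that recover most $k$-sparse signals from $k^{1+o(1)}$ samples, however large $p$ is. A converse for the Lasso has to cover such highly coherent designs, as well as sparse and multiscale ones.

**Contributions and related work.** Table I summarizes the earlier results. Those for deterministic designs, such as [11], are sufficient conditions, while the Lasso-specific lower bounds on $n$ concern Gaussian ensembles. We are not aware of an earlier result that excludes even a linear number of selected variables for all designs.

| Reference | Designs | Converse | Sparsity for $p\asymp n$ |
|---|---|---|---|
| Wainwright [4] | independent Gaussian | yes | threshold $n/(2\log n)$ |
| Wainwright [4] | correlated Gaussian | yes | constants depend on the covariance |
| Su et al. [7] | independent Gaussian | yes | $k\asymp n$ is impossible |
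| Candès and Plan [11] | incoherent, bounded norm | no | $k\le cn/\log n$ suffices |
| **This paper** | **all normalized designs** | **yes** | **optimal threshold $n/(2(1-n/p)\log n)$** |

*Table I. Variable selection by the Lasso.*

We use the closed form of the Lasso with fixed signs [2], [4]. Averaging such expressions over random supports is a technique of [11], [12], [13]. Our use of the rank of the design is a relative of the Welch bound [14]. We also rely on a discrete Mecke formula [15] and on the truncated second moment method of detection theory [16]. An advantage of random orthogonal rows over Gaussian rows is known for the estimation error of the Lasso [17].

**Main contributions.**

1. We bound the number of variables that the Lasso can select, for every normalized design (Theorem 1).
2. We give a design that matches the bound when $p=n^{1+o(1)}$ (Theorem 2).
3. We extend the bound to stronger signals under either of two standard types of design condition. Without either condition, we lose a factor $O(\log\log n)$ (Theorem 3).

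## II. Problem statement

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms. A *design* is a matrix $X\in\mathbb R^{n\times p}$ with unit-norm columns $x_1,\dots,x_p$. For $W\subset[p]$, $P_W$ is the orthogonal projector onto the span of $X_W$, and $P_W^\perp=I-P_W$. We abbreviate $W\cup\{j\}$ as $W\cup j$. When $X_W$ has independent columns, we set
$$\Theta=\Theta(W)=(X_W^\top X_W)^{-1},\qquad c^j(W)=X_W^+x_j\quad(j\notin W).$$
All limits are as $n\to\infty$, and **we assume throughout that $\limsup n/p<1$**.

### A. Background material on the Lasso

We observe
$$y=b\,X_Ws+z,\qquad s\in\{\pm1\}^W,\qquad z\sim N(0,\sigma^2I),$$
where $b>0$, and we put $\mathrm{SNR}=b^2/\sigma^2\in(0,\infty]$. The Lasso minimizes $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$. It *succeeds* if, for some $\lambda>0$, the minimizer is unique and has support $W$ and signs $s$. The penalty may depend on the signal and on the noise.

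Success forces $X_W$ to have independent columns, since otherwise the minimizer could be moved along the kernel of $X_W$. The optimality conditions then give
$$b+s_j(X_W^+z)_j-\lambda s_j(\Theta s)_j>0\qquad(j\in W),\tag{1}$$
$$\big|\langle P_W^\perp x_j,z\rangle+\lambda\langle c^j(W),s\rangle\big|\le\lambda\qquad(j\notin W).\tag{2}$$
Conversely, independence of the columns, (1), and strict inequality in (2) imply success [4].

### B. Main objectives

**Definition 1.** Let $e(W)$ be the probability of failure for uniform signs and independent noise. The *selection error* is
$$\mathrm{Err}(X,k)=\max_{t\le k}\binom pt^{-1}\sum_{|W|=t}e(W).$$

We seek the largest $k$ for which some sequence of designs has $\mathrm{Err}(X,k)\to0$. A lower bound on this error also applies to worst-case signals and to any rule for choosing $\lambda$.

## III. Main results

Define
$$k^\star=\frac{n}{2(1-n/p)\log n}.$$

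### A. The optimal threshold

**Theorem 1 (Converse, arbitrary design).** *Fix $\tau>0$ and any sequence of designs. Assume:*

- ***Signal strength:*** $\mathrm{SNR}\le(\log n)^{1.4}$.
- ***Sparsity level:*** $k\ge(1+\tau)k^\star$.

*Then $\liminf \mathrm{Err}(X,k)>0$.*

**Theorem 2 (A matching design).** *Fix $\tau\in(0,1)$ and let $p\le n^{O(1)}$. There are a constant $K$ and a sequence of designs such that $\mathrm{Err}(X,k)\to0$ whenever*
$$\mathrm{SNR}\ge K\log p\qquad\text{and}\qquad k\le\frac{(1-\tau)\,n}{2(1-n/p)\log p}.$$

Thus $k^\star$ is the exact threshold over all designs when $p=n^{1+o(1)}$ and $\log n\ll\mathrm{SNR}\le(\log n)^{1.4}$. For any polynomial $p$, the two theorems agree up to the bounded factor $\log p/\log n$.

**Example 1 (Proportional regime).** For $p=2n$, the best design selects $(1+o(1))n/\log n$ variables, twice as many as an independent Gaussian design. When $p/n\to\infty$ with $p=n^{1+o(1)}$, no design improves on the Gaussian threshold.

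### B. Stronger signals

**Theorem 3.** *Fix $\tau>0$. We have $\liminf\mathrm{Err}(X,k)>0$ in each of the following cases.*

**(a) Sparse eigenvalues.** *$k\ge(1+\tau)k^\star$, and the Gram matrix of any $k$ columns has smallest eigenvalue at least $(\log n)^{-0.4}$. The SNR is arbitrary and may be infinite.*

**(b) Average correlation.** *$k\ge(1+\tau)k^\star$, $\mathrm{SNR}\le n^{o(1)}$, and*
$$\frac1{p(p-1)}\sum_{i\ne j}\langle x_i,x_j\rangle^2=o\Big(\frac{\log n}{n\log\log n}\Big).$$

**(c) Arbitrary design.** *$\mathrm{SNR}\le n^{o(1)}$ and $k\ge Kn\log\log n/\log n$, where $K$ depends only on $\limsup n/p$.*

Case (a) allows strong common factors among the columns. Case (b) allows nearly identical columns, and includes all designs with $\|X\|^2=O(p/n)$.

## IV. Main steps of the analysis

Since $p>n$, many columns are linear combinations of the others with small coefficients. We bias the support and signs so that they imitate the combination representing one column. This column then violates the irrepresentability condition. The bias has relative entropy about $(k^\star/k)\log n$, so for $k>k^\star$ it occurs by chance for some column.

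We prove Theorems 1 and 3 together, by contradiction. **Assume that $\mathrm{Err}(X,k)\to0$ along a subsequence.** The propositions below, and Theorem 2, are proved in the Appendix.

### A. Choice of the parameters

We may take $\tau\le1$, with $\tau=1$ in case (c). As the error is nondecreasing in $k$, we take the smallest integer $k$ allowed by the theorem. Put $\vartheta=\tau/20$. For a small constant $\varepsilon\le1/10$, set
$$p_0=\min(p,\lceil n/\varepsilon\rceil),\qquad\delta=\frac n{p_0},\qquad H=\frac{(1+\varepsilon)\delta}{1-(1+\varepsilon)\delta},$$
$$\pi_0=\frac{\varepsilon k}{p_0},\qquad\pi=\frac{(1-3\varepsilon)k}{p_0},\qquad\alpha=n^{-\vartheta}.$$
We have $H/(2\pi)\le(1+O(\varepsilon))(k^\star/k)\log n$ and $k^\star/k\le1-10\vartheta$. We can therefore fix $\varepsilon$ so that $H$ is positive and bounded and
$$\frac{H}{2\pi(1-4\varepsilon)^3}\le(1-5\vartheta)\log n.\tag{3}$$
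Note that $\pi\to0$ and $1/\pi=O(\log n)$.

The letters $c,C$ denote positive constants, and $\Lambda$ denotes a deterministic quantity of size $n^{o(1)}$. They may change from line to line, and are uniform over indices and supports. The constants $C$ do not depend on $K$.

### B. Regular supports

Let $\Lambda_0=\log n$ in case (a), and $\Lambda_0=\max\{\mathrm{SNR},\,68\exp((\log n)^{0.995})\}$ otherwise. Set
$$(r,\kappa)=\begin{cases}\big((\log n)^{-0.41},\,(\log n)^{0.45}\big)&\text{for Theorem 1 and case (a)},\\ (1/\Lambda_0,\,\infty)&\text{for cases (b) and (c)}.\end{cases}$$
In all cases, $r\ge n^{-o(1)}$ and $1/\kappa=o(r)$. Call $j\in W$ *weak* if $\Theta_{jj}>1/r$ and $\|c^j(W\setminus j)\|\le2$. Put $\eta=2\sqrt{\mathrm{Err}(X,k)}$.

**Definition 2.** A support $W$ is *regular* if:

1. $X_W$ has independent columns and $\Theta_{jj}\le\Lambda_0$ for all $j\in W$;
2. $\mathbb P_s\big(\max_{j\notin W}|\langle c^j(W),s\rangle|>1\big)\le\eta$;
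3. $W$ has at most $\Lambda_0$ weak elements.

**Proposition 1.** *Uniformly in $t\le k$, a fraction $1-o(1)$ of the supports of size $t$ are regular. If $W$ is regular and $j\notin W$, then $\|c^j(W)\|_\infty\le1$ and $\|c^j(W)\|\le2$.*

### C. Regressing out a few variables

We remove the large eigenvalues of the design by projecting out a small part $T$ of the support. For $V$ disjoint from $T$ and $i,j\in V$, define
$$a_i=P_T^\perp x_i,\qquad\varphi_j=a_j/\|a_j\|^2,\qquad g_{ji}=\langle\varphi_j,a_i\rangle,$$
with $\varphi_j=0$ if $a_j=0$. Let $A$ have columns $a_i$, $i\in V$.

Under the *null law* $\mathbb P_0$, the set $S$ contains each element of $V$ independently with probability $\pi$. An independent set $S'$ is always drawn in the same way with probability $\alpha$.

**Proposition 2.** *There are disjoint sets $T,V\subset[p]$ and sets $J\subset U\subset V$, with $|J|\ge cn$, such that:*

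1. *$\|A\|\le\Lambda$, and $\|\varphi_i\|\le\Lambda$ for $i\in U$.*
2. *For $j\in J$, the row $g_j$ satisfies $\|g_j\|_\infty\le1$ and $\|g_j\|^2\le C/\pi$. In case (b), also $\|g_j\|^2=o(\log n/\log\log n)$.*
3. *There is a matrix $h\in\mathbb R^{J\times V}$ with $\|h\|\le C$, whose row $h_j$ is supported on $U\setminus j$ and satisfies*
$$\varphi_j=\sum_ih_{ji}\varphi_i,\qquad\|h_j\|^2\le H.\tag{4}$$
4. *Under $\mathbb P_0$, both $T\cup S$ and $T\cup S\cup S'$ are regular with probability $1-o(1)$.*

We fix these sets. Let $Q_S$ project onto the span of $(a_i)_{i\in S}$, and put
$$R_i(S)=\langle a_i,Q_{S\setminus i}^\perp\varphi_i\rangle\in[0,1].$$

### D. Planted supports and their cost

For $j\in J$, let
$$N_j=\{i\in V\setminus j:\ |g_{ji}|>\varepsilon\ \text{or}\ |h_{ji}|>\varepsilon\}.$$
The other elements of $V\setminus j$ are *far* from $j$. Put $u_{ji}=|h_{ji}|/((1-4\varepsilon)\pi)$. Under the *planted law* $\mathbb P_j$, the set $S$ contains each $i$ independently with probability
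$$\pi_{ji}=\begin{cases}\pi\sqrt{1+u_{ji}^2}&i\text{ far},\\ \min(1,\pi+\kappa|h_{ji}|)&i\in N_j,\\ 0&i=j.\end{cases}$$
When $\kappa=\infty$, the middle line is read as $1$. For far $i$ we have $\pi_{ji}\le2\varepsilon$.

Write $L_j=d\mathbb P_j/d\mathbb P_0$. The symbols $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to drawing $j$ uniformly in $J$, and then $S$ from $\mathbb P_j$.

A sign with mean $w$ has relative entropy
$$\psi(w)=\tfrac12\big[(1+w)\log(1+w)+(1-w)\log(1-w)\big]$$
with respect to a uniform sign. This function is even and convex, and $w^2/2\le\psi(w)\le w^2$. Put $t_{ji}=u_{ji}/\sqrt{1+u_{ji}^2}$ and
$$m_{ji}=\psi(t_{ji})+\frac{g_{ji}^2}{3\varepsilon}\quad(i\text{ far}),\qquad m_{ji}=\log2\quad(i\in N_j).$$
We call $S$ *typical for $j$* if $L_j(S)>0$ and, for a large enough constant $C$,
$$\log L_j(S)+\sum_{i\in S}m_{ji}\le(1-3\vartheta)\log n,\qquad\sum_{i\in S}m_{ji}\le C\log n.\tag{5}$$
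In particular, $L_j(S)\le n^{1-3\vartheta}$ for typical $S$.

**Proposition 3.** *For every $j\in J$, $\mathbb P_j(S\text{ is not typical for }j)\le n^{-c}$. Moreover, if $\mathbb P_0(S\in\mathcal E)\to0$ for families $\mathcal E$ of subsets of $V$, then $\bar{\mathbb P}(S\in\mathcal E)\to0$ and $\bar{\mathbb P}(S\cup j\in\mathcal E)\to0$.*

### E. A witness and its expectation

For $i\ne j$, put $\omega_{ji}=h_{ji}(1-\pi_{ji})/\pi_{ji}$. Independence gives, for any function $F$,
$$\mathbb E_j\sum_{i\in S}\omega_{ji}F(i,S\setminus i)=\mathbb E_j\sum_{i\notin S}h_{ji}F(i,S).\tag{6}$$
Define
$$Z_j=\sum_{i\in S}\omega_{ji}Q^\perp_{S\setminus i}\varphi_i,\qquad\xi_j=\frac{Q_S\varphi_j+(1+\varepsilon)Z_j}{1+2/\kappa}.$$
The *witness* $\xi_j$ lies in the span of $(a_i)_{i\in S}$, and
$$\langle a_i,\xi_j\rangle=\frac{g_{ji}+(1+\varepsilon)\omega_{ji}R_i(S)}{1+2/\kappa}\qquad(i\in S),\tag{7}$$
$$\langle a_j,\xi_j\rangle=\frac{1-R_j(S)+(1+\varepsilon)\langle a_j,Z_j\rangle}{1+2/\kappa}.\tag{8}$$

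We will use the values (7) as means of biased signs, so that a value above one in (8) produces a violation. By (4) and (6), $\mathbb E_j\langle a_j,Z_j\rangle=\mathbb E_jR_j(S)$ exactly, whatever the correlations among the columns.

We need this identity on regular supports. Since one insertion may destroy regularity, we use the smoothed indicator
$$\chi(S)=\mathbb P_{S'}(T\cup S\cup S'\text{ is regular}).$$

**Proposition 4.** *We have $\mathbb E_j\|Z_j\|^2\le\Lambda$ for all $j\in J$, and*
$$\big|\bar{\mathbb E}[\chi(S)\langle a_j,Z_j\rangle]-\bar{\mathbb E}[\chi(S)R_j(S)]\big|\le n^{-c}.$$

**Proposition 5.** *We have $\bar{\mathbb E}\big[\chi(S)\mathbf 1\{\langle a_j,\xi_j\rangle>1\}\big]\le n^{-c}$.*

### F. Proof of Theorems 1 and 3

When $\langle a_j,\xi_j\rangle\le1$, equation (8) gives $(1+\varepsilon)\langle a_j,Z_j\rangle\le R_j(S)+2/\kappa$. By Cauchy–Schwarz and Propositions 4 and 5, the complementary event contributes at most $n^{-c}$ to $\bar{\mathbb E}[\chi\langle a_j,Z_j\rangle]$. The identity in Proposition 4 therefore yields
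$$\varepsilon\,\bar{\mathbb E}[\chi(S)R_j(S)]\le2/\kappa+n^{-c}=o(r).\tag{9}$$

We now bound the left side from below. Proposition 2 gives $\mathbb E_0\chi\to1$. By Proposition 3, the following all hold with $\bar{\mathbb P}$-probability $1-o(1)$: $\chi(S)\ge1/2$, the set $S$ is typical for $j$, and both $T\cup S$ and $T\cup S\cup j$ are regular.

On the typical event, the law of $S\cup j$ under $\mathbb P_j$ has density at most $n^{1-3\vartheta}/\pi$ with respect to $\mathbb P_0$. A regular support has at most $\Lambda_0$ weak elements. Hence the probability that the above events hold and $j$ is weak in $T\cup S\cup j$ is at most
$$\frac{n^{1-3\vartheta}\Lambda_0}{\pi|J|}=o(1).$$

Regularity of $T\cup S$ gives $\|c^j(T\cup S)\|\le2$. So when $j$ is not weak,
$$R_j(S)\ge\|Q_S^\perp a_j\|^2=1/\Theta_{jj}(T\cup S\cup j)\ge r.$$
Thus $\bar{\mathbb E}[\chi R_j]\ge(1/2-o(1))r$, which contradicts (9). ∎

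## V. Conclusion and discussion

We determined how many variables the Lasso can select with the best design, for $p=n^{1+o(1)}$ and the classical range of signal strengths. The logarithmic cost belongs to the estimator. Choosing the design gains exactly the factor $1/(1-n/p)$ over independent Gaussian entries.

Three questions remain. First, for polynomial $p$ our converse involves $\log n$, whereas the construction involves $\log p$. Second, we do not know whether the factor $\log\log n$ in Theorem 3(c) is needed. Third, we show that the error stays away from zero above the threshold, which rules out consistency, but we do not show that it tends to one.

## Appendix

### A. Technical lemmata

**Lemma 1.** *Let $\mu_j$ be finitely many probability measures with densities $q_j$ relative to a probability measure $\mu$. Let $\nu_j\ge0$ sum to one. Suppose that each $j$ has at most $\Delta$ indices $j'$ with $\mathbb E_\mu q_jq_{j'}>e$. Then, for every event $\mathcal E$,*
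$$\sum_j\nu_j\,\mu_j\big(\mathcal E\cap\{\nu_jq_j\le1/\Delta\}\big)\le2\sqrt{\mu(\mathcal E)}.$$

*Proof.* Put $M=\sum_j\nu_jq_j\mathbf 1\{\nu_jq_j\le1/\Delta\}$. In $\mathbb E_\mu M^2$, the pairs with $\mathbb E_\mu q_jq_{j'}\le e$ contribute at most $e$. The other pairs contribute at most $\sum_j\nu_j\Delta/\Delta=1$. The left side equals $\mathbb E_\mu[M\mathbf 1_{\mathcal E}]$, and Cauchy–Schwarz concludes. ∎

**Lemma 2.** *Let $M$ be indexed by a subset of $J$ times a subset of $V$. Suppose that, for numbers $|d_i|,|d_i'|\le\Lambda$,*
$$|M_{ji}-d_ig_{ji}-d_i'h_{ji}|\le\Lambda(g_{ji}^2+h_{ji}^2).$$
*Then each row of $M$ has inner product above $1/2$ with at most $\Lambda$ rows.*

*Proof.* By Proposition 2, the $J\times V$ matrices $g$ and $h$ have norm at most $\Lambda$. The row and column sums of $(g_{ji}^2+h_{ji}^2)$ are therefore at most $\Lambda$. The Schur test gives $\|M\|\le\Lambda$. The squared inner products of one row with all rows sum to at most $\|M\|^4$. ∎

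### B. Proof of Proposition 1

By Markov's inequality, a fraction $1-o(1)$ of the supports of each size satisfy $e(W)\le\eta/2$. We show that these are regular for large $n$. Their columns are independent, since $e(W)<1$.

*Property 1.* This is immediate in case (a). Otherwise, suppose that $\Theta_{jj}>\mathrm{SNR}$. Flipping $s_j$ shows that $s_j(\Theta s)_j\ge0$ with probability at least $1/2$. Independently, $s_j(X_W^+z)_j\sim N(0,\sigma^2\Theta_{jj})$ is below $-b$ with probability at least $0.15$. When both occur, (1) fails for every $\lambda$. This contradicts $e(W)=o(1)$.

*Property 2.* If $|\langle c^j,s\rangle|>1$, symmetry of the noise makes (2) fail for every $\lambda$ with probability at least $1/2$. Such signs therefore have probability at most $2e(W)$.

*Property 3.* In Theorem 3, our choice of $r$ leaves no weak elements. In Theorem 1, let $B$ be the set of weak elements and suppose that $|B|>\Lambda_0$.

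The entries of $c^j(W\setminus j)$ are $-\Theta_{ij}/\Theta_{jj}$. The correlations $\rho_{ij}$ of the coordinates of $X_W^+z$ thus satisfy
$$\sum_{i\ne j\in B}\rho_{ij}^2\le\frac12\sum_{i\ne j\in B}\Big(\frac{\Theta_{ij}^2}{\Theta_{ii}^2}+\frac{\Theta_{ij}^2}{\Theta_{jj}^2}\Big)\le4|B|.$$
The graph of pairs with $|\rho_{ij}|>1/2$ has average degree at most $16$. By Turán's theorem, it has an independent set of size at least $|B|/17$. With probability at least $1/3$, a quarter of this set satisfies $s_j(\Theta s)_j\ge0$.

Fix such signs. By (1), success requires $N\ge\exp((\log n)^{0.995})$ standard Gaussian variables, with correlations at most $1/2$, to lie below
$$\sqrt{r\,\mathrm{SNR}}\le x:=(\log n)^{0.495}.$$
Slepian's inequality [18] states that increasing the correlations of standard Gaussian variables cannot decrease the probability that all of them lie below a level. Compare with $(G_0+G_i)/\sqrt2$ for independent standard Gaussian $G_i$. The probability is then at most
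$$\tfrac12+\mathbb P(G_1\le\sqrt2x)^N=\tfrac12+o(1).$$
Hence $e(W)\ge1/6-o(1)$, a contradiction.

*Norm bounds.* If $\|c^j\|_\infty>1$, then $|\langle c^j,s\rangle|>1$ with probability at least $1/2$. If $\|c^j\|>2$, the same event has probability at least $3/16$, by the Paley–Zygmund inequality and $\mathbb E\langle c^j,s\rangle^4\le3\|c^j\|^4$. Both contradict Property 2. ∎

### C. Proof of Proposition 2

Draw a uniform set $V_0\subset[p]$ of size $p_0$. Include each of its elements in $T$ independently with probability $\pi_0$, and put $V=V_0\setminus T$.

Each of $T$, $T\cup S$ and $T\cup S\cup S'$ is uniform given its size. That size is binomial with mean at most $(1-\varepsilon)k$. By Proposition 1, all three sets are regular with probability $1-o(1)$. By Markov's inequality, item 4 holds for $(V_0,T)$ with probability $1-o(1)$.

*The norm of $A$.* We use the matrix Chernoff bound [19]. If independent positive semidefinite $n\times n$ matrices have norms at most $1/t$ and expectations summing to $I$, then their sum dominates $I/2$ except with probability $ne^{-t/8}$.

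Take $t=\lceil16\log n\rceil$ and $M=\pi_0X_{V_0}X_{V_0}^\top+tI$. Apply the bound to the matrices $\mathbf 1_{i\in T}M^{-1/2}x_ix_i^\top M^{-1/2}$, together with $t$ copies of $M^{-1}$. With probability at least $1-1/n$,
$$X_TX_T^\top+tI\succeq M/2.$$
Restricting this to the range of $P_T^\perp$ gives $\|A\|^2\le t/\pi_0\le\Lambda$.

*The set $U$.* Let $U=\{j\in V:T\cup j\text{ is regular}\}$. For $j\in U$ we have $\|a_j\|^2\ge1/\Lambda_0$, which completes item 1. For $i\in V\setminus j$, the number $g_{ji}$ is the $j$-th coordinate of $c^i(T\cup j)$. Since $g_{jj}=1$, Proposition 1 gives $\|g_j\|_\infty\le1$.

For any $F\ge0$,
$$\mathbb E\sum_{j\in V}F(T\cup j,j)=\frac{1-\pi_0}{\pi_0}\,\mathbb E\sum_{j\in T}F(T,j).$$
This identity, with Cauchy–Schwarz for the first bound and Proposition 1 for the second, gives
$$\mathbb E|V\setminus U|\le\pi_0^{-1}\mathbb E\big[|T|\mathbf 1_{T\text{ not regular}}\big]=o(p_0),\qquad\mathbb E\sum_{j\in U}(\|g_j\|^2-1)\le\frac{4p_0}{\pi_0}.$$
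So $|U|=(1-o(1))p_0$ with probability $1-o(1)$. Also, with probability at least $3/4$, all but $\varepsilon p_0/4$ elements of $U$ satisfy $\|g_j\|^2\le C/\pi$.

*Case (b).* With probability at least $3/4$,
$$\Psi:=\|X_{V_0}^\top X_{V_0}\|_F^2/p_0=o(\log n/\log\log n).$$
Since $|T|\le k$ with high probability,
$$\sum_{j\in V_0}\|P_Tx_j\|^2\le\sqrt{|T|p_0\Psi}=o(p_0).$$
Hence $\|a_j\|^2\ge1/2$ for all but $o(p_0)$ indices. As $\|A^\top A\|_F^2\le p_0\Psi$, all but $\varepsilon p_0/4$ indices satisfy $\|g_j\|^2\le C\Psi$.

*The matrix $h$.* Fix $(V_0,T)$ with all the above properties. Let $\Pi$ be the orthogonal projector onto the row space of the matrix with columns $(\varphi_i)_{i\in U}$. Then $\varphi_j=\sum_i\Pi_{ji}\varphi_i$ and $\operatorname{Tr}\Pi\le n$. At most $p_0/(1+\varepsilon)$ indices have $\Pi_{jj}>(1+\varepsilon)\delta$.

Remove these indices from $U$, together with the exceptional indices above. The remaining set $J$ has at least $\varepsilon p_0/4$ elements. For $j\in J$ and $i\in U\setminus j$, set $h_{ji}=\Pi_{ji}/(1-\Pi_{jj})$. Then $\|h\|\le C$, and (4) holds because $\|h_j\|^2=\Pi_{jj}/(1-\Pi_{jj})\le H$. ∎

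### D. Proof of Proposition 3

Fix $j$ and omit it from double subscripts. The first expression in (5) is a sum of independent contributions. That of $j$ itself is $-\log(1-\pi)=o(1)$.

*Far indices.* Since $\pi_i\le\pi+2|h_i|$ and $|g_i|\le1$,
$$\sum_{\rm far}\pi_ig_i^2\le\pi\|g_j\|^2+2\|h_j\|\|g_j\|=O(\sqrt{\log n}).\tag{10}$$
Comparing second derivatives in $\pi_i$ shows that the relative entropy of Bernoulli$(\pi_i)$ to Bernoulli$(\pi)$ is at most
$$\frac{\pi_i\log(\pi_i/\pi)-\pi_i+\pi}{1-2\varepsilon}.$$
Write $u_i=\sinh x$. Then $\pi_i=\pi\cosh x$ and $\psi(t_i)=x\tanh x-\log\cosh x$, so that
$$\pi_i\log\frac{\pi_i}\pi-\pi_i+\pi+\pi_i\psi(t_i)=\pi(x\sinh x-\cosh x+1)\le\frac{\pi u_i^2}2.$$
The last step follows by integrating $x\cosh x\le\sinh x\cosh x$. By (3), (4) and (10), the far indices contribute at most $(1-5\vartheta+o(1))\log n$ in expectation.

The contribution of $i$ is a constant plus $D_i\mathbf 1_{i\in S}$, where
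$$D_i=\log\frac{\pi_i(1-\pi)}{\pi(1-\pi_i)}+m_i\ge m_i\ge0.$$
We have $D_i\le C(u_i^2+g_i^2)$ if $u_i\le1$, and $D_i\le\log u_i+C$ otherwise. Consequently,
$$\sum_{\rm far}\pi_i(e^{D_i}-1)\le C\sum_{\rm far}(\pi u_i^2+\pi_ig_i^2)\le C\log n.\tag{11}$$
For $0\le t\le1$, the centered log moment generating function of the far contribution is at most
$$\sum_{\rm far}\pi_i(e^{tD_i}-1-tD_i)\le Ct^2\log n.$$
Taking $t$ a small constant, this contribution exceeds its mean by $(\vartheta/2)\log n$ with probability at most $n^{-c}$. Equation (11) also gives $\mathbb E_j\exp(\sum_{i\in S,\,\rm far}m_i)\le n^C$. So $\sum_{i\in S,\,\rm far}m_i\le C\log n$ except with probability $1/n$.

*Near indices.* These contribute at most $|S\cap N_j|\log(2/\pi)$ to either expression in (5). Moreover,
$$|N_j|\le(\|g_j\|^2+H)/\varepsilon^2\le C/\pi.$$
In case (b) the contribution is $o(\log n)$. In case (c) it is at most $(C/K)\log n\le\vartheta\log n$, for $K$ large.

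In the remaining cases,
$$\sum_{i\in N_j}\pi_i\le\pi|N_j|+\kappa\sqrt{H|N_j|}=O((\log n)^{0.95}).$$
The moment generating function of $|S\cap N_j|\log(2/\pi)$ at $0.01$ is therefore at most $\exp(O((\log n)^{0.96}))$. The contribution is at most $\vartheta\log n$ except with probability $n^{-c}$. Adding the bounds proves the first claim.

*Comparison with the null law.* Put $M_{ji}=(\pi_{ji}-\pi)/\sqrt{\pi(1-\pi)}$. Then
$$\mathbb E_0L_jL_{j'}=\prod_i(1+M_{ji}M_{j'i})\le e^{\langle M_j,M_{j'}\rangle}.$$
We have $|M_{ji}|\le\Lambda(g_{ji}^2+h_{ji}^2)$. For far $i$ this follows from $\pi_{ji}-\pi\le\pi u_{ji}^2/2$, and for all other $i$ from $g_{ji}^2+h_{ji}^2\ge\varepsilon^2$.

By Lemma 2, Lemma 1 applies with $\nu_j=1/|J|$ and $\Delta=\Lambda$. Typical sets satisfy $L_j/|J|\le1/\Delta$. Hence
$$\bar{\mathbb P}(S\in\mathcal E)\le2\sqrt{\mathbb P_0(S\in\mathcal E)}+n^{-c}.$$
The same argument applies to $S\cup j$. It suffices to replace $\pi_{jj}$ by $1$, which multiplies the bound on the density by at most $1/\pi$. ∎

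### E. Proof of Proposition 4

The diagonal terms of $\mathbb E_j\|Z_j\|^2$ sum to at most $\sum_ih_{ji}^2\|\varphi_i\|^2/\pi\le\Lambda$.

For the other terms, fix $S$ and put $v_i=Q_S^\perp\varphi_i$ for $i\in U\setminus S$. Let $B$ be the Gram matrix of these vectors and $\rho$ their correlation matrix. If $v_i=0$, give $\rho$ the corresponding row and column of the identity. Projecting out one more vector gives, for $i\ne l$,
$$\langle Q_{S\cup l}^\perp\varphi_i,\,Q_{S\cup i}^\perp\varphi_l\rangle=B_{il}(\rho_{il}^2-1).$$
The right side vanishes for $i=l$. Using independence as in (6), now for both indices, the off-diagonal terms sum to
$$\mathbb E_j\sum_{i,l\in U\setminus S}h_{ji}h_{jl}\big(B_{il}\rho_{il}^2-B_{il}\big).$$
We have $0\preceq B\preceq\Lambda I$, and $(\rho_{il}^2)$ is positive semidefinite with unit diagonal. The Schur product theorem gives $(B_{il}\rho_{il}^2)\preceq\Lambda I$. The sum is thus at most $\Lambda H$, which proves the first claim.

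Put $\nabla_i(S)=\chi(S\cup i)-\chi(S)$. By (4) and (6), the difference in the second claim equals
$$\bar{\mathbb E}\sum_{i\notin S}h_{ji}\nabla_i(S)\langle Q_S^\perp a_j,\varphi_i\rangle.$$
Since $\sum_{i\in U}\langle Q_S^\perp a_j,\varphi_i\rangle^2\le\Lambda$, its square is at most $\Lambda\,\bar{\mathbb E}\sum_ih_{ji}^2\nabla_i(S)^2$.

For fixed $S$, let $F(S')$ indicate that $T\cup S\cup S'$ is regular. Then $\nabla_i(S)=\mathbb E[F(S')(\mathbf 1_{i\in S'}-\alpha)]/\alpha$, and Bessel's inequality gives $\sum_i\nabla_i(S)^2\le1/\alpha$. Separating typical and atypical sets, and using $\sum_jh_{ji}^2\le C$, we obtain
$$\bar{\mathbb E}\sum_ih_{ji}^2\nabla_i(S)^2\le\frac{Cn^{1-3\vartheta}}{|J|\alpha}+Hn^{-c}.$$
Both terms are polynomially small. ∎

### F. Proof of Proposition 5

Proposition 4 gives $\mathbb E_j\|\xi_j\|^2\le\Lambda$. As $S'$ is independent of $S$, it follows that $\mathbb E_j\sum_{i\in S'}\langle a_i,\xi_j\rangle^2\le\alpha\Lambda$. Except with probability $n^{-c}$, we therefore have
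$$\sum_{i\in S'}\langle a_i,\xi_j\rangle^2\le\sqrt\alpha.\tag{12}$$

Fix $S,S'$ such that $T\cup W$ is regular, where $W=S\cup S'$. Let $J'$ be the set of $j\in J$ for which $S$ is typical, (12) holds, and $\langle a_j,\xi_j\rangle>1$. We claim that
$$\Omega:=\sum_{j\in J'}L_j(S)\le n^{1-\vartheta}.\tag{13}$$
Taking the null expectation over such pairs $(S,S')$ and dividing by $|J|$, this claim, (12) and Proposition 3 prove the proposition.

*Biased signs.* Let $j\in J'$. Then $j\notin S$ because $L_j(S)>0$, and $j\notin S'$ by (12). Let $\gamma^j$ be the restriction of $c^j(T\cup W)$ to $W$, so that $Q_Wa_j=\sum_{i\in W}\gamma^j_ia_i$. For $i\in W$, define
$$w_{ji}=\begin{cases}\operatorname{sign}(\gamma^j_i)&i\in S\cap N_j,\\ \langle a_i,\xi_j\rangle&\text{otherwise},\end{cases}$$
with $\operatorname{sign}(0)=1$. For $i\in S\cap N_j$ we have $|\omega_{ji}|\le1/\kappa$, so (7) gives $|\langle a_i,\xi_j\rangle|\le1$. Hence
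$$\langle\gamma^j,w_j\rangle\ge\sum_{i\in W}\gamma^j_i\langle a_i,\xi_j\rangle=\langle a_j,\xi_j\rangle>1.\tag{14}$$

For far $i\in S$ we have $|\omega_{ji}|\le(1-4\varepsilon)t_{ji}$, and so
$$|w_{ji}|\le|g_{ji}|+(1-3\varepsilon)t_{ji}\le1-2\varepsilon.$$
By convexity,
$$\psi(w_{ji})\le(1-3\varepsilon)\psi(t_{ji})+3\varepsilon\,\psi\big(g_{ji}/(3\varepsilon)\big)\le m_{ji}.$$
Together with (12), this gives $\sum_{i\in W}\psi(w_{ji})\le\sum_{i\in S}m_{ji}+1$.

Let $\mu_j$ be the law of independent signs on $W$ with means $w_{ji}$. Its density relative to the uniform law $\mu$ is $q_j(s)=\prod_i(1+w_{ji}s_i)$.

*Biased signs produce a violation.* Let
$$\mathcal E=\{s:\ \langle\gamma^j,s\rangle>1\text{ for some }j\in J'\}.$$
If $s\in\mathcal E$, then for any signs $s_T$ on $T$, one of $(s_T,s)$ and $(-s_T,s)$ lies in the event of Definition 2(2). Thus $\mu(\mathcal E)\le2\eta$.

Under $\mu_j$, the variable $Y=\langle\gamma^j,s-w_j\rangle$ is a sum of independent centered terms. Each nonconstant term is bounded by $2|\gamma^j_i|$ and has variance at least $\varepsilon(\gamma^j_i)^2$. Hence $\mathbb EY^4\le C(\mathbb EY^2)^2$. For nonzero centered $Y$, Hölder's inequality gives
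$$\mathbb P(Y>0)\ge\frac{(\mathbb E|Y|)^2}{4\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\mathbb EY^4}.$$
By (14), $\mu_j(\mathcal E)\ge c$. This also holds when $Y=0$.

*The bias is undetectable.* Under $\mu_j$, the variable $\log q_j$ has mean $\sum_i\psi(w_{ji})$ and variance at most $C\sum_i\psi(w_{ji})=O(\log n)$. By (5) and Chebyshev's inequality,
$$\mu_j\big(L_j(S)q_j\le n^{1-2\vartheta}\big)=1-o(1).\tag{15}$$

Next, $\mathbb E_\mu q_jq_{j'}\le e^{\langle w_j,w_{j'}\rangle}$. For far $i$,
$$\big|\omega_{ji}-h_{ji}(1-\pi)/\pi\big|\le2h_{ji}^2/\pi^2.$$
For near $i$, we have $g_{ji}^2+h_{ji}^2\ge\varepsilon^2$. Since $R_i(S)$ does not depend on $j$, equation (7) shows that $(w_{ji})_{j\in J',\,i\in S}$ satisfies the hypothesis of Lemma 2. By (12), the coordinates in $W\setminus S$ change each inner product by at most $\sqrt\alpha$. Lemma 1 therefore applies with $\Delta=\Lambda$.

Suppose that (13) fails, and take $\nu_j=L_j(S)/\Omega$. On the event in (15), $\nu_jq_j\le n^{-\vartheta}\le1/\Delta$. Lemma 1 gives $c-o(1)\le2\sqrt{2\eta}$, which is impossible for large $n$. This proves (13). ∎

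### G. Proof of Theorem 2

Take $k$ as large as the theorem allows, and put $d=n/p$. Let $F\in\mathbb R^{n\times p}$ have uniformly random orthonormal rows, and obtain $X$ by normalizing its columns.

We use the following concentration bound [20]. The squared norm of a fixed unit vector after projection on a uniform $m$-dimensional subspace is within a factor $1\pm x$ of its mean, except with probability $2e^{-cmx^2}$, for $0<x<1$.

Fix $W$ with $|W|\le k$. The bound, applied to a $1/4$-net of the unit sphere of $\mathbb R^W$ and to the coordinate vectors, gives
$$\|F_W^\top F_W/d-I\|\le C\sqrt{k/n},\qquad\max_j\big|\|Fe_j\|^2/d-1\big|\le C\sqrt{k/n},$$
except with probability $2(p+1)e^{-k}$. Since $FF^\top=I$, the matrix $B=F_W^+F_{W^c}$ satisfies $BB^\top=(F_W^\top F_W)^{-1}-I$. Thus $\|B\|^2\le(1+o(1))(1-d)/d$.

The law of $F$ is unchanged when $F_{W^c}$ is multiplied on the right by an independent uniform orthogonal matrix. So each column of $B$ is distributed as $Bv$, with $v$ independent and uniform on the unit sphere of $\mathbb R^{p-|W|}$. As $B$ has rank at most $k$, the concentration bound gives $\|Bv\|^2\le(1+o(1))\|B\|^2k/p$, except with probability $2e^{-c\sqrt k}$.

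After normalizing the columns we obtain, except with probability $n^{-2}$,
$$\|\Theta-I\|\le\frac C{\sqrt{\log p}},\qquad\max_{j\notin W}\|c^j(W)\|^2\le\frac{1-\tau+o(1)}{2\log p}.\tag{16}$$
Summing over the sizes $t\le k$, we can fix $X$ so that (16) holds for all but a fraction $1/n$ of the supports of each size.

For such a support, Hoeffding's inequality and Gaussian tail bounds give, with probability $1-o(1)$,
$$\max_{j\notin W}|\langle c^j,s\rangle|\le1-\tau/4,\qquad\|\Theta s\|_\infty\le C,$$
$$\max_j|\langle P_W^\perp x_j,z\rangle|\le2\sigma\sqrt{\log p},\qquad\|X_W^+z\|_\infty\le2\sigma\sqrt{\log p}.$$
The first bound uses $(1-\tau/4)^2>1-\tau$. Choose $\lambda=b/(2C)$. If $\mathrm{SNR}\ge K\log p$ with $K$ large enough, then (1) holds and (2) holds strictly. The Lasso therefore succeeds. ∎
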